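# A Short Proof of Convergence to the Critical Set for Accelerated Simultaneous Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Wen and Zhang studied a class of methods, called SSI+, that alternate a simultaneous iteration for $AA^{\mathrm T}$ with an arbitrary step that preserves orthonormality and does not decrease $\|A^{\mathrm T}X\|_{\mathrm F}^2$. They showed that, from any start with $A^{\mathrm T}X^{(0)}\neq 0$, every cluster point is a critical point of this function under the orthogonality constraint. In this paper, we give a short, self-contained proof of their theorem. One simultaneous iteration increases the function by exactly $\|E\|_{\mathrm F}^2$, where $E$ is the change in the projection of $A$, and the residuals before and after the iteration both contain $E$ as a factor. The proof uses no matrix decomposition, no eigenvalue gap and no rank assumption.

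**Keywords.** simultaneous iteration, dominant singular value decomposition, orthogonal projection, critical point

## 1 Introduction

The dominant singular value decomposition of a matrix $A\in\mathbb R^{m\times n}$ underlies principal component analysis and low-rank approximation. Given $1\le k\le m$, a subspace spanned by $k$ leading left singular vectors is found by solving

$$\max_{X\in\mathbb R^{m\times k}}\ \Phi(X):=\|A^{\mathrm T}X\|_{\mathrm F}^2,\quad\text{s.t. } X^{\mathrm T}X=I. \tag{1}$$

The simple subspace, or simultaneous, iteration (SSI) repeatedly replaces $X$ by an orthonormal basis for the range of $BX$, where $B=AA^{\mathrm T}$. Its classical theory [5, 6] assumes an eigenvalue gap and a suitable starting block.

To speed up SSI, Liu, Wen and Zhang [3] inserted a subspace optimization step before each multiplication by $B$, obtaining the algorithm LMSVD. Their main theorem [3, Theorem 3.1] covers the whole SSI+ class, in which the inserted step need only be feasible and not decrease $\Phi$. It asserts that all cluster points are critical, provided that $A^{\mathrm T}X^{(0)}\ne0$.

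Their proof has two lemmas. The first is an inequality among the moments $x^{\mathrm T}B^jx$, $0\le j\le3$, proved by diagonalizing $B$ and rearranging double sums. The second applies it column by column, through a singular value decomposition of $BX$, to bound the increase of $\Phi$ from below.

### 1.1 Contributions

We prove the same theorem, under the same hypothesis, directly from the fact that the new subspace contains the columns of $BX$. Expanding one square gives the exact increase of $\Phi$, and two matrix multiplications give the residuals of the old and the new block. A drop in rank needs no separate case, and the main and intermediate iterates are handled together. The same formulas sharpen the key inequality of [3], removing its dependence on the smallest positive eigenvalue of $B$.

Two other lines of work come close to the theorem. The first uses convexity. Journée, Nesterov, Richtárik and Sepulchre [1] maximize a convex function by successive linearization, which under orthogonality constraints means taking a polar factor of the gradient. Li [2] develops a general theory of such iterations, including subspace acceleration. To adapt this route to SSI+, one needs the polar decomposition and a passage from the linearization gap to the residuals of both sequences. One must also treat rank-deficient $BX$, whose polar factor has more columns than the SSI+ iterate. None of these steps occurs below.

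The second line, which is the closest to ours, views SSI as alternating least squares [4, 7]. In their analysis of matrix completion, Wen, Yin and Zhang [8] express the progress of an alternating sweep through the squared change in the low-rank product. We owe that idea to them. Identity (4) below is its counterpart for a fully known matrix, and we do not claim the identity itself as new. Our contribution is its one-line derivation, which avoids the half steps of the sweep, and the factorizations (5), which turn it into a proof of the whole theorem.

### 1.2 Organization

Section 2 defines the SSI+ class. Section 3 states and proves the theorem and then records some consequences of the proof. Section 4 concludes.

### 1.3 Notations

The Frobenius and spectral norms are $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_2$. For $M\neq0$, $\mathbf{orth}(M)$ is the set of matrices whose columns form an orthonormal basis for the range of $M$. We write $\mathbf{dist}(X,\mathcal L)=\inf_{Z\in\mathcal L}\|X-Z\|_{\mathrm F}$. Throughout, $B=AA^{\mathrm T}$.

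## 2 The SSI+ Class

The following framework is Algorithm 3 of [3].

> **Algorithm 1: SSI+ Class**
>
> Given $A\in\mathbb R^{m\times n}$ and $1\le k\le m$, choose $X^{(0)}\in\mathbb R^{m\times k}$ with $A^{\mathrm T}X^{(0)}\ne0$.
>
> **for** $i=0,1,2,\dots$ **do**
>
> 1. Choose $\hat X^{(i)}\in\mathbb R^{m\times k}$ with orthonormal columns and $\Phi(\hat X^{(i)})\ge\Phi(X^{(i)})$.
> 2. Choose $X^{(i+1)}\in\mathbf{orth}(B\hat X^{(i)})$, and reset $k$ to the number of its columns.

When $X^{(0)}$ has orthonormal columns, the choice $\hat X^{(i)}=X^{(i)}$ is always admissible and gives SSI. LMSVD instead maximizes $\Phi$ over orthonormal blocks in the span of $X^{(i)}$ and a few earlier iterates.

The block size $k$ may decrease in step 2 but never increases, so it is eventually constant. In statements about limits, problem (1) is understood with this final value of $k$.

## 3 Convergence Analysis

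### 3.1 Preliminaries

The first-order conditions of (1) are $BX=X\Lambda$ and $X^{\mathrm T}X=I$, which force $\Lambda=X^{\mathrm T}BX$. The set of critical points is therefore

$$\mathcal L^c=\{X\in\mathbb R^{m\times k}: X^{\mathrm T}X=I,\ R(X)=0\},\quad\text{where } R(X):=(I-XX^{\mathrm T})BX. \tag{2}$$

The columns of a critical point span an invariant subspace of $B$. We call this subspace *non-trivial* if $B$ does not vanish on it; in particular, it is then nonzero.

If $X^{\mathrm T}X=I$ and $P=XX^{\mathrm T}$, then

$$\Phi(X)=\mathbf{trace}(BP)=\|PA\|_{\mathrm F}^2\le\|A\|_{\mathrm F}^2. \tag{3}$$

### 3.2 Convergence of the SSI+ class

**Theorem 3.1** (Liu, Wen and Zhang [3]). *Let $\{X^{(i)}\}$ and $\{\hat X^{(i)}\}$ be generated by Algorithm 1, so that $A^{\mathrm T}X^{(0)}\neq0$. Then every cluster point of either sequence is a critical point of (1), for the final block size $k\geq1$, and spans a non-trivial invariant subspace of $AA^{\mathrm T}$. Moreover,*

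$$\lim_{i\to\infty}\mathbf{dist}(X^{(i)},\mathcal L^c)=\lim_{i\to\infty}\mathbf{dist}(\hat X^{(i)},\mathcal L^c)=0.$$

The proof rests on one lemma, which describes a single SSI step.

**Lemma 3.1.** *Let $X^{\mathrm T}X=I$, $BX\ne0$ and $Y\in\mathbf{orth}(BX)$. Put $P=XX^{\mathrm T}$, $Q=YY^{\mathrm T}$ and $E=QA-PA$. Then*

$$\Phi(Y)-\Phi(X)=\|E\|_{\mathrm F}^2, \tag{4}$$

$$R(X)=EA^{\mathrm T}X,\qquad R(Y)=(I-Q)AE^{\mathrm T}Y. \tag{5}$$

*Proof.* By the choice of $Y$, we have $QBX=BX$, and so $QBP=BP$. Together with (3), this gives

$$\|E\|_{\mathrm F}^2=\|QA\|_{\mathrm F}^2-2\,\mathbf{trace}(QBP)+\|PA\|_{\mathrm F}^2=\Phi(Y)-2\Phi(X)+\Phi(X).$$

The same relations and $QY=Y$ give

$$EA^{\mathrm T}X=(Q-P)BX=(I-P)BX,$$

$$(I-Q)AE^{\mathrm T}Y=(I-Q)B(Q-P)Y=(I-Q)BY.\qquad\square$$

*Proof of Theorem 3.1.* Step 1 of the algorithm, (4) and (3) give, by induction,

$$0<\Phi(X^{(0)})\le\Phi(\hat X^{(0)})\le\Phi(X^{(1)})\le\Phi(\hat X^{(1)})\le\cdots\le\|A\|_{\mathrm F}^2. \tag{6}$$

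At each stage, $\Phi(\hat X^{(i)})>0$ ensures $B\hat X^{(i)}\ne0$, so the lemma applies and $k$ stays positive.

Let $E^{(i)}$ be the matrix $E$ for the pair $(X,Y)=(\hat X^{(i)},X^{(i+1)})$. The sequence (6) converges, so $E^{(i)}\to0$ by (4). All other factors in (5) are bounded, and hence

$$R(\hat X^{(i)})\to0\quad\text{and}\quad R(X^{(i+1)})\to0.$$

By continuity, a cluster point $\bar X$ of either sequence satisfies $\bar X^{\mathrm T}\bar X=I$, $R(\bar X)=0$ and $\Phi(\bar X)>0$. Thus $\bar X\in\mathcal L^c$ and $B\bar X\ne0$.

Finally, both sequences are bounded. A subsequence staying a fixed positive distance from $\mathcal L^c$ would therefore have a cluster point outside $\mathcal L^c$, which is impossible. $\square$

### 3.3 Remarks on the convergence result

The proof is now complete, and nothing in this subsection is needed for it.

The second formula in (5) is what covers the main iterates $X^{(i)}$. The estimate in [3] controls $R(\hat X^{(i)})$, and a small residual before an SSI step does not by itself imply a small residual after it. For example, take $B=\mathrm{diag}(2,1,0)$ and $X=(t,2t,\sqrt{1-5t^2})^{\mathrm T}$. As $t\downarrow0$ we have $R(X)\to0$, while $Y=\pm(1,1,0)^{\mathrm T}/\sqrt2$ and $\|R(Y)\|_{\mathrm F}=1/2$.

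Lemma 3.1 also yields a quantitative bound.

**Corollary 3.1.** *Under the assumptions of Lemma 3.1,*

$$\|R(X)\|_{\mathrm F}^2+\|R(Y)\|_{\mathrm F}^2\le\|B\|_2\,\big(\Phi(Y)-\Phi(X)\big). \tag{7}$$

*Consequently, if Algorithm 1 starts with block size $k_0$, then for every $N\ge1$,*

$$\min_{0\le i<N}\Big(\|R(\hat X^{(i)})\|_{\mathrm F}^2+\|R(X^{(i+1)})\|_{\mathrm F}^2\Big)\le\frac{k_0\|B\|_2^2}{N}. \tag{8}$$

*Proof.* By (5), $\|R(X)\|_{\mathrm F}=\|PAE^{\mathrm T}\|_{\mathrm F}$ and $\|R(Y)\|_{\mathrm F}\le\|(I-Q)AE^{\mathrm T}\|_{\mathrm F}$. The left-hand side of (7) is thus at most $\|GE^{\mathrm T}\|_{\mathrm F}^2$, where

$$G=\begin{pmatrix}PA\\(I-Q)A\end{pmatrix},\qquad GG^{\mathrm T}=\begin{pmatrix}PBP&0\\0&(I-Q)B(I-Q)\end{pmatrix}.$$

The off-diagonal blocks vanish because $(I-Q)BP=0$. Hence $\|G\|_2^2\le\|B\|_2$, and (7) follows from (4).

To obtain (8), apply (7) to $(\hat X^{(i)},X^{(i+1)})$ and sum over $0\le i<N$. By (6), the increases in $\Phi$ add up to at most $\Phi(X^{(N)})\le k_0\|B\|_2$. $\square$

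Lemma 3.2 of [3] bounds only the first term on the left of (7). Its factor is $\|B\|_2^2/\lambda_r$ in place of $\|B\|_2$, where $\lambda_r\le\|B\|_2$ is the smallest positive eigenvalue of $B$. It is therefore a consequence of (7).

The factor $\|B\|_2$ cannot be replaced, for all $A$, by $\gamma\|B\|_2$ with a fixed $\gamma<1$. Indeed, let $A=\mathrm{diag}(1,0)$ and $X=(\cos\theta,\sin\theta)^{\mathrm T}$ with $0<\theta<\pi/2$. The two sides of (7) are then $\cos^2\theta\sin^2\theta$ and $\sin^2\theta$, and their ratio tends to $1$ as $\theta\to0$.

## 4 Conclusions

From any start with $A^{\mathrm T}X^{(0)}\ne0$, the iterates of an SSI+ method approach the critical set of (1). The reason is that the change $E$ in the projection of $A$ both measures the increase of $\Phi$ and is a factor of the residuals. Like the original theorem, the result concerns the critical set: it does not assert that the iterates converge to a single point or to a global maximizer.
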